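\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Hanner's inequality for many vectors in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that in every Banach space, Hanner's inequality for two vectors with an exponent $p\ge2$ implies Hanner's inequality for any number of vectors with every exponent above a threshold depending only on $p$. The random coefficients are Rademacher for real spaces and Steinhaus for complex ones. We also show that every UMD space of type $2$ has an almost isometric renorming which satisfies these inequalities for all large exponents.
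\end{abstract}

\maketitle

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 46B20; Secondary 46B03, 46B09, 60E15.

\noindent {\em Key words.} Hanner's inequality, type $2$, UMD spaces, renorming, Schatten classes.
\end{footnotesize}

\section{Introduction and the main results}

Hanner \cite{Ha} found the modulus of convexity of $L_p$, $p\ge2$, by proving that any two of its vectors satisfy
\begin{equation}\label{eq:Hanner}
\|x_1+x_2\|^p+\|x_1-x_2\|^p\le\big(\|x_1\|+\|x_2\|\big)^p+\big|\|x_1\|-\|x_2\|\big|^p.
\end{equation}
In other words, among pairs with prescribed norms, the left hand side is largest for parallel vectors. This statement makes sense for any number of vectors in any Banach space $X$ over $\K=\R$ or $\C$. Let $\xi_1,\xi_2,\dots$ be i.i.d. random variables uniform on $\{z\in\K,\ |z|=1\}$, that is, Rademacher if $\K=\R$ and Steinhaus if $\K=\C$. We say that $X$ satisfies $H(n,p)$ if
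\begin{equation}\label{eq:many}
\E\left\|\sum_{k=1}^n\xi_kx_k\right\|^p\le\E\left|\sum_{k=1}^n\xi_k\|x_k\|\right|^p,\qquad x_1,\dots,x_n\in X.
\end{equation}
For random signs, this property was studied under the name of Hanner type by Kigami, Okazaki and Takahashi \cite{KOT}.

Schechtman \cite{Sch} proved that real $L_p$ satisfies $H(n,p)$ for all $n$ when $p\ge3$. Jenkins and Tkocz \cite{JT}, whose paper is our starting point, obtained the Steinhaus counterpart for $p\ge2$. Both proofs integrate a scalar concavity inequality, and so are tied to function spaces. The inequality for \emph{two} vectors is known more widely. Most notably, \eqref{eq:Hanner} holds in the Schatten classes $S_p$, by Ball, Carlen and Lieb \cite{BCL} for $p\ge4$ and by Hein\"avaara \cite{He} for all $p\ge2$.

Two questions arise. Is the inequality for many vectors a new geometric restriction on a norm, or is it already encoded in the inequality for two? And how special are the spaces which satisfy it? Our main result answers the first question: at the price of raising the exponent once, two vectors always suffice.

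\begin{theorem}\label{thm:main}
For every $p\ge2$ there is $q_0=q_0(p)$ with the following property. If a real or complex Banach space satisfies $H(2,p)$, then it satisfies $H(n,q)$ for every $n\ge1$ and every real $q\ge q_0$.
\end{theorem}

The norm is unchanged, the constant in \eqref{eq:many} is exactly $1$, and $q_0$ depends neither on $n$ nor on the space. For instance, for each $p\ge2$, the class $S_p$, viewed as a real space, satisfies \eqref{eq:many} for all $n$ with any exponent $q\ge q_0(p)$. In general the exponent has to be raised, as we show in Section \ref{sec:range}. We make no attempt to optimise $q_0$.

As for the second question, a space satisfying \eqref{eq:many} for all $n$ has type $2$, by Khinchin's inequality. Among spaces with unconditional martingale differences (UMD spaces, see \cite{HNVW}), this is the only isomorphic obstruction.

\begin{theorem}\label{thm:renorm}
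Let $(X,\|\cdot\|)$ be a real or complex UMD space of type $2$ and let $\eta>0$. There are a norm $\|\cdot\|'$ on $X$ with $\|\cdot\|\le\|\cdot\|'\le(1+\eta)\|\cdot\|$ and a number $q_0=q_0(X,\eta)$ such that $(X,\|\cdot\|')$ satisfies $H(n,q)$ for every $n\ge1$ and every $q\ge q_0$.
\end{theorem}

The closest earlier results of this kind that we know of are the renorming theorems of Enflo \cite{En} and Pisier \cite{Pi1}. For these spaces, they provide norms with moduli of convexity or smoothness of power type, which yield \eqref{eq:many} up to a multiplicative constant.

Section 2 contains the proofs. In Section 3 we discuss lattices, unconditional sequences and the admissible exponents.

\section{Proofs}

\subsection{Overview}
We first extract from $H(2,p)$ a scale invariant bound on the Taylor remainder of the squared norm. It implies a type $2$ inequality localised near each point of the unit sphere. Next, we show that for large $q$, a counterexample to $H(n,q)$ must consist of vectors which are nearly parallel on average. This step uses Maurey's empirical method \cite{Pi2} and is in the spirit of mean-field approximation \cite{CD}. Finally, for nearly parallel vectors, we compare what the $q$-th moment loses along the common direction with what it gains transversally. After an exponential change of measure, the gain turns out to be of smaller order than the loss.

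For Theorem \ref{thm:renorm}, we construct the norm by the Hahn--Banach theorem. The required estimate comes from splitting a Markov chain into a forward and a backward martingale, an idea of Lyons and Zheng \cite{LZ} which was used in Banach space geometry in \cite{NPSS}.

Throughout, $\xi$ is a copy of $\xi_1$, $\theta=\re\xi$ and $\theta_k=\re\xi_k$. The $\e_k$ are i.i.d. Rademacher and the $g_k$ are i.i.d. standard real Gaussian random variables. For a random vector $W$, we put $\|W\|_q=(\E\|W\|^q)^{1/q}$.

\subsection{An equivalent form}
Suppose that the norm of $X$ is G\^ateaux differentiable away from $0$. Let $J_x$ be the unique $\K$-linear functional with $J_x(x)=\|x\|^2=\|J_x\|^2$, and define
\[
\vp_x(w)=\|x+w\|^2-\|x\|^2-2\re J_x(w).
\]
The function $\vp_x$ is convex, $\vp_{ax}(aw)=|a|^2\vp_x(w)$ for $a\in\K$, and
\begin{equation}\label{eq:triv}
\vp_x(w)\ge(\|x+w\|-\|x\|)^2.
\end{equation}
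Given $D\ge1$, we say that $X$ has property $Q(D)$ if its norm is differentiable in this sense and
\begin{equation}\label{eq:Q}
\vp_x(zw)\le D|z|^2\vp_x(w),\qquad x,w\in X,\ z\in\K,\ |z|\le1/D.
\end{equation}
Theorem \ref{thm:main} is the conjunction of the next two statements. They also show that $X$ satisfies $H(n,q)$ for all $n$ with some $q\ge2$ if and only if it has $Q(D)$ for some $D$.

\begin{proposition}\label{prop:Q}
If $X$ has $Q(D)$, then it satisfies $H(n,q)$ for all $n\ge1$ and $q\ge q_0(D)$.
\end{proposition}

\begin{lemma}\label{lm:HQ}
If $p\ge2$ and $X$ satisfies $H(2,p)$, then it has $Q(D)$ with $D=D(p)$.
\end{lemma}

\begin{proof}
Here $C$ denotes constants depending only on $p$. For a nonnegative convex function $f$ on $\K$, we have
\begin{equation}\label{eq:Harnack}
f\left(\frac{a}{1+ta}\right)\le3\,\E f\left(\frac{\xi}{1+t\xi}\right),\qquad 0\le t\le\tfrac12,\ a\in\K,\ |a|\le\tfrac12.
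\end{equation}
Indeed, when $\K=\R$, the argument on the left lies between the two arguments on the right. When $\K=\C$, the left hand side is subharmonic in $a$ near the closed unit disc, and the Poisson kernel at $a$ is at most $3$.

Let $m(t)=\E|1+t\xi|^p$. This is an even $C^2$ function, so $m'(t)\le Ct$ on $[0,1]$ and $m(t)^{2/p}\le1+Ct^2$ for all $t\ge0$. By homogeneity, it suffices to consider $\|x\|=1$. Take any norming functional $\ell$ of $x$ and put $\vp(w)=\|x+w\|^2-1-2\re\ell(w)$. The hypothesis reads $\E\|x+\xi y\|^p\le m(\|y\|)$. Hence $\E\vp(\xi y)\le C\|y\|^2$, and \eqref{eq:Harnack} with $t=0$ gives
\begin{equation}\label{eq:smooth}
\vp(w)\le C\|w\|^2,\qquad w\in X.
\end{equation}
In particular, the norm is differentiable at $x$ and $\vp=\vp_x$.

Let $v\in\ker\ell$ with $\vp(v)\le1$ and let $0<t\le\frac12$. We apply the hypothesis to $y=t(x+v)$. With $\zeta=t\xi/(1+t\xi)$, we have $\|x+\xi y\|^2=|1+t\xi|^2(1+\vp(\zeta v))$, so
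\[
m(t)+2^{-p}\E\vp(\zeta v)\le m\big(t\sqrt{1+\vp(v)}\big)\le m(t)+Ct^2\vp(v).
\]
Given $0<|z|\le\frac18$, use \eqref{eq:Harnack} with $t=4|z|$, $a=z/(t(1-z))$ and $f(s)=\vp(tsv)$ to get
\begin{equation}\label{eq:ker}
\vp(zv)\le C|z|^2\vp(v).
\end{equation}

Now let $w=\alpha x+v$ with $v\in\ker\ell$ be arbitrary and $|z|\le\frac1{16}$. If $\vp(w)>\frac14$, then \eqref{eq:triv} gives $\|w\|\le2+\sqrt{\vp(w)}\le5\sqrt{\vp(w)}$, so $\vp(zw)\le C|z|^2\vp(w)$ by \eqref{eq:smooth}. Otherwise $|\alpha|^2\le\vp(w)\le\frac14$. Putting $v'=v/(1+\alpha)$ and $z'=z(1+\alpha)/(1+z\alpha)$, we have
\[
\vp(w)=|\alpha|^2+|1+\alpha|^2\vp(v'),\qquad \vp(zw)=|z\alpha|^2+|1+z\alpha|^2\vp(z'v').
\]
Since $\vp(v')\le1$ and $|z'|\le2|z|$, the same bound follows from \eqref{eq:ker}.
\end{proof}

From here to the end of Section \ref{sec:main}, $X$ has $Q(D)$, and $C,c$ are positive constants depending only on $D$, which may change from line to line.

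\begin{lemma}\label{lm:growth}
There is $r=r(D)\ge2$ such that for all $x,y,w\in X$ and $z\in\K$,
\begin{gather}
\vp_x(zw)\le C\max\{|z|^2,|z|^r\}\vp_x(w),\label{eq:doubling}\\
\vp_x(y+w)+\vp_{x+y}(w)\le C(\vp_x(y)+\vp_x(w)),\label{eq:shift}\\
\vp_x(w)\le D\|w\|^2,\label{eq:upper}\\
\vp_x(w)\ge c\|w\|^r\qquad\text{if }\|x\|=1,\ \|w\|\le2.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{proof}
Let the measure $\mu$ be the second derivative of the convex $C^1$ function $s\mapsto\|x+sw\|^2$ on $\R$. For $h>0$, Taylor's formula and \eqref{eq:Q} with $z=-1/D$ give
\[
\frac{h}{2D}\,\mu\left[h,h+\frac{h}{2D}\right]\le\vp_{x+hw}\left(\frac hDw\right)\le\frac1D\vp_{x+hw}(-hw)\le\frac hD\,\mu[0,h].
\]
Thus $\mu[0,(1+\frac1{2D})h]\le3\mu[0,h]$. Iterating, we find $r$ such that for $L\ge1$,
\[
\vp_x(Lw)\le L\mu[0,L]\le CL^r\mu[0,\tfrac12]\le2CL^r\vp_x(w).
\]
Together with \eqref{eq:Q}, this proves \eqref{eq:doubling}. Convexity then bounds the first term in \eqref{eq:shift}. For the second, use
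\[
\vp_{x+y}(w)+\vp_{x+y}(-w)=\vp_x(y+w)+\vp_x(y-w)-2\vp_x(y).
\]
To get \eqref{eq:upper}, let $L\to\infty$ in $\vp_x(w)\le DL^{-2}\vp_x(Lw)$. Finally, if $\|x\|=1$ and $w\ne0$, then $\vp_x(3w/\|w\|)\ge1$ by \eqref{eq:triv}, so \eqref{eq:lower} follows from \eqref{eq:doubling}.
\end{proof}

\subsection{A local type 2 inequality}
The point of the next lemma is that its second bound is linear in $\delta$.

\begin{lemma}\label{lm:local}
For every $L>0$ there is $\delta_0=\delta_0(L,D)>0$ with the following property. Let $\|u\|=1$, $\vp=\vp_u$ and $0<\delta\le\delta_0$. Let finitely many $\pi_k>0$ and $w_k\in X$ satisfy $\sum\pi_k\le1$ and $\sum\pi_k\vp(w_k)\le\delta$. Let $\zeta_k$ be independent $\K$-valued random variables with $\E e^{\re(z\zeta_k)}\le e^{\pi_k|z|^2/2}$ for all $z\in\K$. Then $\Gamma=\sum\zeta_kw_k$ satisfies
\[
\E e^{L\|\Gamma\|^2}\le2,\qquad\E\left[\vp(\Gamma)e^{L\|\Gamma\|^2}\right]\le C\delta.
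\]
\end{lemma}

\begin{proof}
Consider first $\gamma=\sum g_k\sqrt{\pi_k}w_k$. For fixed $y$, by \eqref{eq:doubling} and \eqref{eq:shift},
\[
\E\vp(y+g_k\sqrt{\pi_k}w_k)=\vp(y)+\E\vp_{u+y}(g_k\sqrt{\pi_k}w_k)\le(1+C\pi_k)\vp(y)+C\pi_k\vp(w_k).
\]
Iteration gives $\E\vp(\gamma)\le C\delta$. By \eqref{eq:doubling} and Markov's inequality, for a suitable $C_1=C_1(D)$ the convex balanced set
\[
A=\{w\in X:\ \vp(\omega w)\le C_1\delta\text{ for all }\omega\in\K,\ |\omega|=1\}
\]
satisfies $\Pb(\gamma\in A)\ge\frac12$. Let $N$ be its gauge. Gaussian concentration (see \cite[Section 3.1]{LeT}) yields $\E e^{cN(\gamma)^2}\le2$.

If $\zeta$ is real and $\E e^{z\zeta}\le e^{z^2/2}$ for all $z\in\R$, then $\E\zeta=0$ and for $a\ge0$,
\[
\E(\pm\zeta-a)_+\le\int_a^\infty e^{-s^2/2}\dd s\le\sqrt{\pi/2}\,e^{-a^2/2}\le4\,\E g_1\1_{g_1>a}\le\E(5g_1-a)_+.
\]
Thus $\E f(\zeta)\le\E f(5g_1)$ for every convex $f$. We apply this one coordinate at a time, separately to $\sum(\re\zeta_k)w_k$ and $\sum(\operatorname{Im}\zeta_k)w_k$. By convexity, we obtain $\E e^{cN(\Gamma)^2}\le2$ with a smaller $c$.

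By \eqref{eq:doubling}, $\vp\le C\delta\max\{N^2,N^r\}$. For small $\delta$, \eqref{eq:lower} shows that $A$ contains no unit vector, and then that $\|\cdot\|\le C\delta^{1/r}N$. Both claims follow once $L\delta^{2/r}$ is small enough.
\end{proof}

\subsection{Scalar sums}
Let $\Lambda(t)=\log\E e^{t\theta}$. The function $e^\Lambda$ is $\cosh$ or the Bessel function $I_0$, so it has the form $\prod_j(1+c_jt^2)$ with $c_j>0$. Hence $\Lambda$ is convex and $\Lambda(\sqrt{\cdot})$ is concave. In particular, $\Lambda'(t)/t$ is nonincreasing, and for $s,t\ge0$,
\begin{equation}\label{eq:Lambda}
c\min\{t,1\}\le\Lambda'(t)\le\min\{t,1\},\qquad\Lambda(s)-\Lambda(t)\le\frac{\Lambda'(t)}{2t}(s^2-t^2),
\end{equation}
where the quotient is extended to $t=0$ by continuity.

For $b\in\R_+^n$, let $Z(b)=\exp\sum\Lambda(b_k)$. Let $\Pb_b$ be the probability measure with density $Z(b)^{-1}\exp\sum b_k\theta_k$. Under $\Pb_b$, the $\xi_k$ are independent with means $\Lambda'(b_k)$. Since $\E_be^{\re(z\xi_k)}=e^{\Lambda(|b_k+z|)-\Lambda(b_k)}$, \eqref{eq:Lambda} gives
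\begin{equation}\label{eq:subg}
\E_b\exp\re\big(z(\xi_k-\Lambda'(b_k))\big)\le\exp\left(\frac{\Lambda'(b_k)}{2b_k}|z|^2\right),\qquad z\in\K.
\end{equation}
Put $h(s)=(es_+/q)^q$ and $\kappa=(q/e)^q/\E\theta_+^q$. By rotational invariance and the bound $h(s)\le e^s$,
\begin{equation}\label{eq:M}
\E\left|\sum b_k\xi_k\right|^q=\kappa M(b),\qquad\text{where}\quad M(b)=\E h\left(\sum b_k\theta_k\right)\le Z(b).
\end{equation}

Fix $t\in(0,\infty)^n$, normalised so that
\begin{equation}\label{eq:norm}
\sum t_k\Lambda'(t_k)=q,
\end{equation}
and let $\pi_k=t_k\Lambda'(t_k)/q$. Given $b$ with $0\le b_k\le t_k$, we measure its distance from $t$ by
\[
\rho_k=1-\frac{b_k}{t_k},\qquad\rho=\sum\pi_k\rho_k,\qquad\Delta=\log\frac{Z(t)}{Z(b)}.
\]
By \eqref{eq:Lambda} and the convexity of $\Lambda$,
\begin{equation}\label{eq:Delta}
q\rho/2\le\Delta\le q\rho.
\end{equation}

\begin{lemma}\label{lm:loss}
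For $q\ge36$, we have $M(t)-M(b)\ge c\min\{\Delta,1\}Z(t)$. In particular, $M(t)\ge cZ(t)$.
\end{lemma}

\begin{proof}
The second claim is the case $b=0$ of the first. The function $M$ is convex and even in each variable, so it is coordinatewise nondecreasing on $\R_+^n$. Moving $b$ towards $t$, we may thus assume that $\Delta\le1$. It suffices to show that $\partial_kM(b)\ge c\,\partial_kZ(b)$ for every such $b$, since integration along the segment from $b$ to $t$ then gives $M(t)-M(b)\ge c(1-e^{-\Delta})Z(t)$.

Let $W=\sum b_k\theta_k$. We have $b_k\Lambda'(b_k)\ge(1-\rho_k)^2t_k\Lambda'(t_k)$ and $q\rho\le2$, so $q-4\le\E_bW\le q$. The variance of $W$ under $\Pb_b$ is $\sum b_k^2\Lambda''(b_k)\le\sum b_k\Lambda'(b_k)\le q$. Hence $\Pb_b(|W-q|>3\sqrt q)\le\frac29$. Also, $\Pb_b(\theta_k\ge\frac12)\ge\Pb(\theta\ge\frac12)\ge\frac13$. Therefore the event
\[
G=\{|W-q|\le3\sqrt q,\ \theta_k\ge\tfrac12\}
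\]
has $\Pb_b(G)\ge\frac19$. On $G$, we have $q/2\le W\le3q/2$, which gives
\begin{gather*}
h'(W)=\frac qWh(W)\ge\frac23e^{W-(W-q)^2/q}\ge ce^W,\\
h'(W-2b_k\theta_k)\le(1-b_k/W)_+^{q-1}h'(W)\le e^{-b_k/2}h'(W).
\end{gather*}
By the symmetry of $\theta_k$ and the monotonicity of $h'$,
\begin{align*}
\partial_kM(b)&=\E\,(\theta_k)_+\big[h'(W)-h'(W-2b_k\theta_k)\big]\\
&\ge c\min\{b_k,1\}Z(b)\Pb_b(G)\ge c\,\Lambda'(b_k)Z(b)=c\,\partial_kZ(b).\qedhere
\end{align*}
\end{proof}

\subsection{Weak and strong moments}
Let $x_1,\dots,x_n\in X$ be nonzero, $t_k=\|x_k\|$ and $S=\sum\xi_kx_k$. After rescaling all the vectors by a common factor, we assume \eqref{eq:norm}. Passing to their span, we also assume that $X$ is finite dimensional. From now on, $o(\cdot)$ refers to $q\to\infty$ with $D$ fixed, uniformly in $X$, $n$ and the $x_k$.

\begin{lemma}\label{lm:weak}
We have $\|S\|_q\le(1+o(1))\sup_{\|\ell\|\le1}\|\ell(S)\|_q+o(q)$, the supremum being over $\ell\in X^*$.
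\end{lemma}

\begin{proof}
Let $I=\{k:\ t_k>\sqrt q\}$. By \eqref{eq:Lambda} and \eqref{eq:norm}, $|I|\le C\sqrt q$ and $\sum_{k\notin I}t_k^2\le Cq^{3/2}$. Let $\delta=q^{-1/4}$ and let $\beta_k$ be i.i.d. $\{0,1\}$-valued random variables with mean $\delta$, independent of the $\xi_k$. Set
\[
S'=\sum_{k\in I}\xi_kx_k+\sum_{k\notin I}\frac{\beta_k}{\delta}\xi_kx_k,\qquad S''=\sum_{k\in I}\xi_kx_k+\sum_{k\notin I}\frac{1-\beta_k}{1-\delta}\xi_kx_k.
\]
By \eqref{eq:upper}, independent mean zero vectors satisfy $\E\|\sum Y_k\|^2\le D\sum\E\|Y_k\|^2$. Thus, for any fixed values of the $\xi_k$,
\[
\E_\beta\|S-S'\|+\E_\beta\|S-S''\|\le C(q^{3/2}/\delta)^{1/2}=Cq^{7/8}.
\]
Let $\ell'$ be the norming functional of $S'$ (with $\ell'=0$ if $S'=0$). Then $\|S\|\le|\ell'(S'')|+2\|S-S'\|+\|S-S''\|$. Averaging over $\beta$ and then taking the $q$-th moment, we obtain
\[
\|S\|_q\le\|\ell'(S'')\|_q+Cq^{7/8}.
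\]

Condition on $\beta$ and on all $\xi_k$ with $k\in I$ or $\beta_k=1$. This fixes $\ell'$. Put $b_k=|\ell'(x_k)|$. Since $\E|z+\sum a_k\xi_k|^q$ is a nondecreasing function of $|z|$ and of each $|a_k|$, the conditional $q$-th moment of $\ell'(S'')$ is at most $(1-\delta)^{-q}R$, where
\[
R=\E\Big|\sum_{k\in I}b_k+\sum_{k\notin I}b_k\xi_k\Big|^q.
\]
Now regard $b$ as fixed. The event that $\theta_k\ge1-\delta$ for all $k\in I$ has probability at least $(\delta/3)^{|I|}$, so the same monotonicity gives
\[
(\delta/3)^{|I|}(1-\delta)^qR\le\E\Big|\sum b_k\xi_k\Big|^q\le\sup_{\|\ell\|\le1}\E|\ell(S)|^q.
\]
It remains to note that $(1-\delta)^{-2}(3/\delta)^{|I|/q}=1+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
By Lemma \ref{lm:HQ}, we only have to prove Proposition \ref{prop:Q}. We keep the notation above, and suppose that $q$ is large and
\begin{equation}\label{eq:fail}
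\E\|S\|^q>\kappa M(t).
\end{equation}

\emph{Step 1: the vectors are nearly parallel.}
Let $\ell$ maximise $\sum\Lambda(|\ell(x_k)|)$ over the unit ball of $X^*$. Multiplying the $x_k$ by unimodular scalars, we may assume that $b_k=\ell(x_k)\ge0$. By Lemma \ref{lm:loss}, $(\kappa M(t))^{1/q}\ge cq$. Hence \eqref{eq:M}, Lemma \ref{lm:weak} and \eqref{eq:fail} give
\[
\kappa Z(b)\ge\sup_{\|\ell_1\|\le1}\E|\ell_1(S)|^q\ge e^{-o(q)}\kappa M(t)\ge e^{-o(q)}\kappa Z(t).
\]
Thus $\Delta=o(q)$, and $\rho=o(1)$ by \eqref{eq:Delta}.

The first order condition at the maximiser says that $\re\ell_1(v)\le\ell(v)$ whenever $\|\ell_1\|\le1$, where $v=\sum\Lambda'(b_k)x_k$. So $\|v\|=\ell(v)=\sum b_k\Lambda'(b_k)>0$. Let $u=v/\|v\|$, so that $J_u=\ell$, and let $\vp=\vp_u$. Write $x_k=b_ku+t_kw_k$. Then $w_k\in\ker\ell$, $\|w_k\|\le2$,
\begin{equation}\label{eq:w}
\sum\Lambda'(b_k)t_kw_k=0\qquad\text{and}\qquad\vp(w_k)=\left\|\frac{x_k}{t_k}+\rho_ku\right\|^2-1\le3\rho_k.
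\end{equation}
If $\rho=0$, all the $w_k$ vanish by \eqref{eq:lower}, contradicting \eqref{eq:fail}. So $\rho>0$. We decompose
\[
S=su+qy,\qquad s=\sum b_k\xi_k,\qquad y=\frac1q\sum t_k\xi_kw_k.
\]

\emph{Step 2: a change of measure.}
We claim that
\begin{equation}\label{eq:gain}
\E\|S\|^q-\E|s|^q\le Cq\kappa Z(b)\,\E_b\left[\vp(y)e^{4Dq\|y\|^2}\right].
\end{equation}
Let $\sigma=\|S\|$, so that $\sigma\ge|s|$. When $\sigma>0$, we have
\[
1-|s|^2/\sigma^2\le C\vp(qy/\sigma).
\]
Indeed, if $|s|\ge\sigma/2$, the left hand side equals $(|s|/\sigma)^2\vp(qy/s)$ and we use \eqref{eq:doubling}. Otherwise $\frac12\le\|qy/\sigma\|\le2$ and we use \eqref{eq:lower}. By Bernoulli's inequality and \eqref{eq:doubling} again,
\begin{equation}\label{eq:pointwise}
\sigma^q-|s|^q\le\frac q2\sigma^q\left(1-\frac{|s|^2}{\sigma^2}\right)\le Cq\vp(y)\left(\sigma^q+q^r\sigma^{q-r}\right).
\end{equation}

Put $d=\sqrt D\|y\|$. By \eqref{eq:upper} at the point $su$, we have $(\sigma/q)^2\le|s/q|^2+d^2$. Let $\omega$ be an independent copy of $\xi$ and $a=\re(\omega s)/q$. For $j\in\{q,q-r\}$, it follows that
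\[
(\sigma/q)^j\,\E\theta_+^q\le\E_\omega\left[\1_{a\ge0}(a^2+d^2)^{j/2}\right].
\]
When $a\ge0$, the number $A=e^{a-1+4d^2}$ satisfies $A^2\ge e^{2a-2}(1+8d^2)\ge a^2+d^2$ and $A\ge1/e$. Hence $(a^2+d^2)^{j/2}\le e^rA^q$, and so
\[
q^{q-j}\sigma^j\le e^r\kappa\,e^{4Dq\|y\|^2}\E_\omega e^{\re(\omega s)}.
\]
We insert this into \eqref{eq:pointwise} and use $\vp(y)\le C\vp(\omega y)$. Since $(\omega s,\omega y)$ has the same distribution as $(s,y)$, this proves \eqref{eq:gain}.

\emph{Step 3: the gain is smaller than the loss.}
Thanks to the first identity in \eqref{eq:w},
\[
y=\frac1q\sum t_k(\xi_k-\Lambda'(b_k))w_k,
\]
and the summands are centred under $\Pb_b$. Let $B=\{k:\ t_k>1,\ \rho_k>\frac12\}$ and split this sum as $y'+y''$, where $y'$ collects the terms with $k\in B$. Then
\[
\|y'\|\le\frac4q\sum_{k\in B}t_k\le C\sum_{k\in B}\pi_k\le C\rho.
\]
For $k\notin B$, either $t_k\le1$ or $b_k\ge t_k/2$. In both cases $t_k^2\Lambda'(b_k)/b_k\le C_2q\pi_k$ with an absolute constant $C_2$. In view of \eqref{eq:subg} and \eqref{eq:w}, we have $y''=\sqrt{C_2/q}\,\Gamma$, where $\Gamma$ is, under $\Pb_b$, a sum as in Lemma \ref{lm:local} with $\delta=3\rho=o(1)$. Lemma \ref{lm:growth} gives
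\[
\vp(y)\le C\rho^2+\frac Cq\vp(\Gamma),\qquad4Dq\|y\|^2\le Cq\rho^2+8DC_2\|\Gamma\|^2.
\]
By \eqref{eq:gain} and Lemma \ref{lm:local},
\[
\E\|S\|^q-\kappa M(b)\le C\kappa Z(t)\,(q\rho^2+\rho)\,e^{-\Delta+Cq\rho^2}.
\]
By \eqref{eq:Delta}, $q\rho^2+\rho\le2(\rho+1/q)\Delta=o(1)\Delta$. Therefore the right hand side is at most
\[
o(1)\kappa Z(t)\Delta e^{-\Delta/2}\le o(1)\kappa Z(t)\min\{\Delta,1\}.
\]
For $q\ge q_0(D)$, Lemma \ref{lm:loss} bounds this by $\kappa(M(t)-M(b))$, which contradicts \eqref{eq:fail}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:renorm}}
By Proposition \ref{prop:Q}, it is enough to find a $(1+\eta)$-equivalent norm with $Q(D)$ for some $D$. Let $T$ be the type $2$ constant of $X$, so that $\|\sum\e_kx_k\|_2^2\le T^2\sum\|x_k\|^2$. The UMD property enters through the following theorem of McConnell and Hitczenko (see \cite[Theorem 2.2]{Mc} or \cite[Section 4.4]{HNVW}). There is $B=B(X)$ such that
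\begin{equation}\label{eq:tangent}
\Big\|\sum d_j\Big\|_2\le B\Big\|\sum d_j'\Big\|_2
\end{equation}
for all finite $X$-valued martingale difference sequences $(d_j)$, $(d_j')$ with respect to a filtration $(\mathcal F_j)$ which are \emph{tangent}, meaning that $d_j$ and $d_j'$ have the same conditional law given $\mathcal F_{j-1}$.

Fix $c_0\in(0,1)$ with $1-22c_0TB^2\ge(1+\eta)^{-1}$. Let $\beta(\lambda)$ denote a $\{0,1\}$-valued random variable with mean $\lambda$. A \emph{move} $\m$ consists of a centre $x\in X$ and the laws of two mean zero random vectors $U,V$, of one of the following kinds:
\begin{align}
U&=(\beta(\lambda)-\lambda)w,&V&=0,&&0<\lambda<1,\label{eq:move1}\\
U&=(\beta(\lambda)-\lambda)w,&V&=c_0z\e\beta(\alpha)w,&&\lambda=\alpha|z|^2.\label{eq:move2}
\end{align}
Here $w\in X$, $0<\alpha\le1$, $z\in\K$, $0<|z|\le\frac12$, and $\e$ is an independent random sign. We write $\mu_\m$ and $\nu_\m$ for the laws of $x+U$ and $x+V$. We look for a norm whose mean square is not increased by any move.

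\emph{Step 1: independent sums.}
Fix finitely many moves, and let $(U_j)$ and $(V_j)$ be sequences of independent vectors with the corresponding laws. We claim that
\begin{equation}\label{eq:indep}
\Big\|\sum V_j\Big\|_2\le11c_0T\Big\|\sum U_j\Big\|_2.
\end{equation}
By Jensen's inequality, we may discard the moves \eqref{eq:move1}. Take independent $\beta_j=\beta(\alpha_j)$ and $\beta_j'=\beta(|z_j|^2)$, and realise $U_j$ as $(\beta_j\beta_j'-\lambda_j)w_j$. Conditionally on $(\beta_j)$, apply the type $2$ inequality to i.i.d. copies of the symmetric vector $W=\sum\e_j\beta_j\beta_j'w_j$. The central limit theorem then gives $\|\sum g_j|z_j|\beta_jw_j\|_2\le T\|W\|_2$. By the contraction principle and Jensen's inequality,
\[
\Big\|\sum V_j\Big\|_2\le2c_0\Big\|\sum\e_j|z_j|\beta_jw_j\Big\|_2\le\sqrt{2\pi}\,c_0T\|W\|_2.
\]
Since $\beta_j\beta_j'\le2|\beta_j\beta_j'-\lambda_j|$, contraction and symmetrisation give $\|W\|_2\le4\|\sum U_j\|_2$. This proves \eqref{eq:indep}.

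\emph{Step 2: chains of moves.}
Let $F_0,\m_1,F_1,\dots,\m_N,F_N$ be a finite state Markov chain, where $\m_j$ is a random move and, given $\m_j$, the vectors $F_{j-1}$ and $F_j$ have laws $\mu_{\m_j}$ and $\nu_{\m_j}$. We claim that
\begin{equation}\label{eq:chain}
\|F_N\|_2\le(1+\eta)\|F_0\|_2.
\end{equation}
Let $x_j$ be the centre of $\m_j$, $U_j=F_{j-1}-x_j$ and $V_j=F_j-x_j$. Let $U_j',V_j'$ be conditionally independent given the whole chain, with the laws prescribed by $\m_j$. By the Markov property, $(V_j)$ and $(V_j')$ are tangent martingale differences for the filtration
\[
\mathcal F_{j-1}=\sigma(F_0,\m_1,\dots,F_{j-1},\m_j,V_1',\dots,V_{j-1}').
\]
The reversed chain is also Markov, so the same is true of $(U_j)$ and $(U_j')$ read backwards. We use \eqref{eq:tangent}, then \eqref{eq:indep} conditionally on the chain, and then \eqref{eq:tangent} again:
\[
\Big\|\sum V_j\Big\|_2\le B\Big\|\sum V_j'\Big\|_2\le11c_0TB\Big\|\sum U_j'\Big\|_2\le11c_0TB^2\Big\|\sum U_j\Big\|_2.
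\]
Now consider
\[
G=F_0+\sum V_j=F_N+\sum U_j.
\]
We have $\E(G|F_N)=F_N$, so $\|F_N\|_2\le\|G\|_2$ and $\|\sum U_j\|_2\le2\|G\|_2$. Consequently $\|G\|_2\le\|F_0\|_2+22c_0TB^2\|G\|_2$, and \eqref{eq:chain} follows.

\emph{Step 3: separation.}
In the space of finitely supported real signed measures on $X$, let $\mathcal C$ be the convex cone generated by all $\mu_\m-\nu_\m$. Consider the sublinear functional
\[
P(\sigma)=(1+\eta)^2\int\|x\|^2\dd\sigma_+-\int\|x\|^2\dd\sigma_-.
\]
We claim that $P\ge0$ on $\mathcal C$. Let $\sigma=\mu-\nu$, where $\mu=\sum a_i\mu_{\m^i}$, $\nu=\sum a_i\nu_{\m^i}$ and $a_i>0$. The positive measures
\[
\tau_j=(N-j)\sigma_++j\sigma_-+\mu,\qquad j=0,\dots,N,
\]
have the same mass, $\tau_{j-1}\ge\mu$, and $\tau_j=\nu+(\tau_{j-1}-\mu)$. We regard the atoms of $\tau_{j-1}-\mu$ as moves with $w=0$. After normalisation, $\tau_{j-1}$ and $\tau_j$ are then the averages of $\mu_{\m_j}$ and $\nu_{\m_j}$ for a single random move $\m_j$. Gluing these couplings gives a chain as in Step 2. Hence
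\[
\int\|x\|^2\dd\tau_N\le(1+\eta)^2\int\|x\|^2\dd\tau_0.
\]
Dividing by $N$ and letting $N\to\infty$, we get $P(\sigma)\ge0$.

It follows that $\sigma\mapsto\inf_{\tau\in\mathcal C}P(\sigma+\tau)$ is finite and sublinear. By the Hahn--Banach theorem, it dominates a linear functional $L$. Then $L\le P$, and $L\ge0$ on $\mathcal C$. Thus $\Phi_0(x)=L(\delta_x)$ satisfies
\begin{equation}\label{eq:Phi}
\|x\|^2\le\Phi_0(x)\le(1+\eta)^2\|x\|^2,\qquad\E\Phi_0(x+V)\le\E\Phi_0(x+U)
\end{equation}
for all $x$ and all moves. Let $\Phi(x)$ be the average of $a\mapsto|a|^{-2}\Phi_0(ax)$ with respect to an invariant mean on the abelian group $\K\setminus\{0\}$. Scalar multiples of moves are moves, so $\Phi$ also satisfies \eqref{eq:Phi}. Moreover, $\Phi(ax)=|a|^2\Phi(x)$, and $\Phi$ is convex by \eqref{eq:move1}. Therefore $\|\cdot\|'=\sqrt\Phi$ is a norm.

\emph{Step 4: the new norm has $Q(D)$.}
For the moves \eqref{eq:move2}, inequality \eqref{eq:Phi} reads
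\begin{multline*}
\frac\alpha2\big[\Phi(x+c_0zw)+\Phi(x-c_0zw)-2\Phi(x)\big]\\
\le\lambda\Phi(x+(1-\lambda)w)+(1-\lambda)\Phi(x-\lambda w)-\Phi(x).
\end{multline*}
Take $\alpha=1$ and let $z\to0$ through real values. The right hand side is $O(z^2)$, so the one-sided directional derivatives of $\Phi$ agree and $\Phi$ is G\^ateaux differentiable. Now fix $z$, divide by $\alpha$ and let $\alpha\to0$. With $\vp_x$ defined by the new norm, we obtain
\[
\vp_x(c_0zw)+\vp_x(-c_0zw)\le2|z|^2\vp_x(w),\qquad|z|\le\tfrac12.
\]
This implies \eqref{eq:Q} with $D=2/c_0^2$.\hfill$\square$

\section{Concluding remarks}

\subsection{Lattices and basic sequences}
For lattices, a renorming is available without the UMD assumption. A real Banach lattice $X$ of type $2$ is $2$-convex and $p$-concave for some finite $p\ge2$, and it has an equivalent lattice norm for which both constants equal $1$ (see \cite[Sections 1.d and 1.f]{LT}). Its dual is then $2$-concave and $p'$-convex with constants $1$, where $p'=p/(p-1)$. Pavlovi\'c \cite{Pa} proved that in a lattice with $2$-concavity constant $1$,
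\[
\big\|(|x+y|^s+|x-y|^s)^{1/s}\big\|^s\ge(\|x\|+\|y\|)^s+\big|\|x\|-\|y\|\big|^s,\qquad1\le s\le2.
\]
So $X^*$ satisfies the reverse of \eqref{eq:Hanner} with exponent $p'$. By the duality between these two inequalities (see \cite{BCL}), $X$ satisfies $H(2,p)$. Theorem \ref{thm:main} now shows that \emph{every real Banach lattice of type $2$ has an equivalent lattice norm satisfying $H(n,q)$ for all $n$ and all large $q$.}

Theorem \ref{thm:main} also extends, with a larger exponent, the upper estimates for unconditional sequences in $L_p$ from \cite{Sch,JT}. Suppose that $X$ satisfies $H(2,p)$, and that $(x_k)$ are unit vectors for which $\|\sum a_kx_k\|$ depends only on the moduli of the $a_k\in\K$. Then $\|\sum a_kx_k\|\le\|\sum a_k\xi_k\|_{q_0(p)}$ for all finite sums.

\subsection{Missing range}\label{sec:range}
One cannot always take $q_0(p)=p$. Consider real $2\times2$ matrices with the $S_p$ norm given by the normalised trace, and let
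\[
x_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad x_2=\delta\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad x_3=\delta\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Every signed sum has singular values $|1\pm\sqrt2\delta|$. Hence, as $\delta\to0$,
\[
\E\Big\|\sum\e_kx_k\Big\|^p-\E\Big|\sum\e_k\|x_k\|\Big|^p=-4\binom p4\delta^4+O(\delta^6).
\]
For $2<p<3$, this is positive when $\delta$ is small. So $H(3,p)$ fails, although $H(2,p)$ holds by \cite{He}.

The same matrices show that Theorem \ref{thm:main} has no counterpart for the reverse inequality with random signs. For $p$ close to $1$, the reverse of \eqref{eq:Hanner} holds in $S_p$ by \cite{BCL}. With $\delta=1$, however, every signed sum has norm close to $\sqrt2$, which is less than $\frac32=\E|\e_1+\e_2+\e_3|$. Thus the reverse of $H(3,q)$ fails for every $q\ge1$.

Our argument does not determine the optimal growth of $q_0(p)$. In particular, we do not know whether $q_0(p)=O(p)$ is possible for all Banach spaces.

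\end{document}
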